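# A short proof of asymptotic normality in *k*th power expectile regression, 1 < *k* ≤ 2

Claude

*Autonomous unpublished manuscript*

**Abstract**
We give an elementary proof of the asymptotic normality theorem of Jiang, Lin and Zhou for the *k*th power expectile regression. The derivative of the loss is homogeneous, so its linearization error has an integrable envelope. One average of this envelope gives consistency, the rate and the linear expansion together. The proof covers i.i.d. data and every $1<k\le2$. It assumes basic integrability, a nonsingular design matrix, no atom of the population residual at zero, and finiteness of the two matrices in the asymptotic covariance. The only probabilistic limit theorems used are the strong law, the central limit theorem and Slutsky's lemma.

**Keywords** Asymptotic normality · Bahadur representation · The *k*th power expectile · Homogeneity

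## 1 Introduction

Suppose that a linear relation

$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,$$

with $\beta\in R^p$, is fitted under the loss

$$Q(a)=w(a)|a|^k,\qquad w(a)=|\tau-I(a<0)|,$$

where $0<\tau<1$. The estimator $\widehat\beta$ minimizes

$$S_n(b)=\sum_{i=1}^n\{Q(y_i-x_i'b)-Q(y_i)\}.$$

The choice $k=1$ gives the regression quantiles of Koenker and Bassett (1978), and $k=2$ gives the regression expectiles of Newey and Powell (1987). Intermediate powers appear in Efron (1991) and Chen (1996). The main result of Jiang, Lin and Zhou (2021; JLZ below) is their Theorem 4, which states that $\widehat\beta$ is asymptotically normal for $1.5<k\le2$ under moment and density conditions.

The difficulty for $k<2$ is that the second derivative of $Q$ is unbounded near zero. The sample Hessian blows up along the hyperplanes $y_i=x_i'b$, which obstructs the classical Taylor argument of Cramér (1946). The usual remedy, followed by JLZ, is the theory of random convex functions (Haberman 1989; Niemiro 1992; Hjort and Pollard 1993).

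We show that this theory is not needed. Although the tangents of the score have unbounded slopes, its chords starting from a fixed point $a\ne0$ have slopes at most a constant times $|a|^{k-2}$, even when they cross zero. Only chords starting from the population residuals enter the estimating equation. The resulting envelope is integrable exactly when the Hessian in the theorem is finite. In this way we obtain the theorem of JLZ under weaker assumptions (A–C below), together with an almost sure expansion.

Section 2 shows that the target and the estimator are well defined. Section 3 states the limit theorem and recovers that of JLZ. Section 4 compares the argument with earlier ones, Sect. 5 concludes, and Sect. 6 contains the proofs. Throughout, $1<k\le2$, a prime denotes transposition, a dot denotes differentiation, and $|\cdot|$ is the Euclidean or operator norm.

## 2 Basic properties of the criterion

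The score

$$\psi(a)=\dot Q(a)/k=w(a)|a|^{k-1}\operatorname{sgn}(a)$$

is continuous and strictly increasing. It satisfies

$$|\psi(a)|\le|a|^{k-1},\qquad \dot\psi(a)=(k-1)w(a)|a|^{k-2}\quad(a\ne0).$$

For a random vector $Z=(Y,X')'$, put

$$M(b)=E\{Q(Y-X'b)-Q(Y)\},\qquad \Upsilon(b)=-X\psi(Y-X'b).$$

The linear model need not be correctly specified.

**Assumption A** The $(y_i,x_i')'$ are i.i.d. copies of $Z$, $E(|X|^2+|X||Y|^{k-1})<\infty$, and $E(XX')$ is nonsingular.

**Theorem 1** *Under Assumption A, $M$ is finite and differentiable with gradient $kE\Upsilon(b)$, and it has a unique minimizer $\widetilde\beta$. In particular, $E\Upsilon(\widetilde\beta)=0$.*

Applied to the empirical distribution, Theorem 1 shows that $S_n$ has a unique minimizer $\widehat\beta$ whenever $\sum_i x_ix_i'$ is nonsingular. By the strong law, this is almost surely so for all large $n$. Otherwise we set $\widehat\beta=0$.

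The minimizer is measurable. Indeed, it lies in a given closed ball exactly when the infima of $S_n$ over that ball and over $R^p$ agree, and both infima can be taken over countable sets.

## 3 Large sample behavior of the estimator

Write $u=Y-X'\widetilde\beta$ and $u_i=y_i-x_i'\widetilde\beta$.

**Assumption B** $P(u=0)=0$ and $E(|X|^2|u|^{k-2})<\infty$.

**Assumption C** $E(|X|^2|u|^{2k-2})<\infty$.

Define

$$J=E\{\dot\psi(u)XX'\},\qquad K=E\{\psi(u)^2XX'\},\qquad U_n=\frac1n\sum_{i=1}^nx_i\psi(u_i).$$

The moment conditions in B and C say precisely that $J$ and $K$ are finite. By Theorem 1, $K$ is the covariance matrix of $\Upsilon(\widetilde\beta)$.

**Theorem 2** *Let $1<k\le2$, and let Assumptions A and B hold.*

(i) *The matrix $J$ is positive definite and is the derivative of $E\Upsilon(b)$ at $b=\widetilde\beta$.*

(ii) *Almost surely, $\widehat\beta\to\widetilde\beta$ and*
$$\widehat\beta-\widetilde\beta=J^{-1}U_n+o(|U_n|).$$

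(iii) *If Assumption C also holds, then*
$$\sqrt n(\widehat\beta-\widetilde\beta)\xrightarrow{d}N(0,J^{-1}KJ^{-1}).$$

Theorem 4 of JLZ is assertion (iii), with $J$ defined as the derivative in (i). Their model contains an intercept, and their five assumptions are as follows.

- (H1) The data are i.i.d., and $Y$ has a conditional Lebesgue density $f(y|x)$.
- (H2) $E|Z|^{2+k}<\infty$.
- (H3) The function $H(x,b)=\int|y-x'b|^{k-2}f(y|x)\,\mathrm dy$ is finite and is bounded below by some $c_1>0$, uniformly in $(x,b)$. For each $b$, $H(x,b)<c_2|x|^k$ when $|x|$ is large.
- (H4) $1.5<k\le2$.
- (H5) $E(XX')$ is nonsingular.

**Corollary 1** *Let $1<k\le2$, and assume (H1), (H2) and (H5). Then all conclusions of Theorem 2 hold under any one of the following conditions:*

(a) *$E\Upsilon(b)$ is differentiable at $\widetilde\beta$;*

(b) *$H(x,\widetilde\beta)\le c(1+|x|^k)$ for some $c$ and all $x$, as is the case when $f$ is bounded;*

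(c) *(H3) holds.*

**Remark 1** Case (c) contains the theorem of JLZ as printed. Its proof shows, however, that the uniform lower bound in (H3) can hold only for $k=2$. The substance for $k<2$ therefore lies in (a) and (b), which require no lower bound. Case (b) is the growth condition of (H3), taken to be uniform on bounded sets. Case (a) asks only that the matrix $J$ in their statement exist. Thus their conclusion holds without (H3) and (H4) whenever it is meaningful.

**Remark 2** The proof of (ii) uses independence only through the strong law for integrable functions of one observation. By the ergodic theorem, (ii) remains true if "i.i.d." in Assumption A is replaced by "stationary and ergodic". In that setting, $a_nU_n\xrightarrow{d}W$ for constants $a_n$ implies $a_n(\widehat\beta-\widetilde\beta)\xrightarrow{d}J^{-1}W$.

## 4 Comparisons with earlier proofs

### 4.1 Proofs through random convex functions

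JLZ expand the loss to second order, with the singular second derivative evaluated at an intermediate point. They estimate the mean and the variance of the remainder and then invoke Theorem 2.1 of Hjort and Pollard (1993). Squaring the singularity leads to the restriction $k>1.5$.

The simplest earlier route we know is the general argument of Haberman (1989) and Niemiro (1992); see Brunel (2025) for a recent account. Apart from existence of the minimizers and the final central limit theorem, it has four steps.

| Step in the convexity proof | Counterpart here |
|---|---|
| Show that $M$ is twice differentiable at $\widetilde\beta$ | The expectation of inequality (2) |
| Bound the variance of the remainder at each fixed local parameter | Replaced by the sample average of the same inequality |
| Pass from pointwise to uniform convergence by the convexity lemma, proved by a grid or subsequence argument (see Pollard 1991) | Not needed |
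| Compare the minimizer with that of a random quadratic | The single display (4) |

The first step is a hypothesis of the general theorems, so it must be verified for this loss on either route. Here the inequality that verifies it also does the work of the second and third steps. It yields an almost sure expansion, whereas the four steps above yield one in probability.

We do not claim the range $1<k\le1.5$ as new. Once (i) is known, (iii) also follows from the general theory. Related limit theorems for small powers are given by Hjort and Pollard (1993, Sect. 3C) and Schötz (2025) for location under symmetric loss, and by Lin and Mou (2025) for composite regression with i.i.d. errors.

### 4.2 Sources of the ingredients

Dominating the linearization error at one parameter value, instead of the derivative on a neighborhood, is a known device. Newey and McFadden (1994, Sect. 7) use it to verify stochastic equicontinuity for estimators already known to be consistent. Remainder bounds with negative powers, similar to our Lemma 1, are used for the spatial median by Bai et al. (1990) and Möttönen et al. (2010).

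Locating a root through the sign of a radial derivative is also standard; see Portnoy (1984). Kuchibhotla (2018) develops pathwise expansions of smooth M-estimators from control of the sample Hessian throughout a ball, which is unavailable here for $k<2$.

Our contribution is the observation that homogeneity supplies the required domination from the finiteness of $J$ alone, and that these elementary devices then prove the whole theorem.

## 5 Conclusion

For $1<k\le2$ and under Assumptions A–C, asymptotic normality of the *k*th power expectile regression estimator reduces to one scalar inequality and the classical limit theorems for averages. No separate consistency argument is required. Consistency of the plug-in covariance estimator (Theorem 5 of JLZ) is a different statement and is not treated here.

## 6 Proofs

**The proof of Theorem 1** For $|b|\le L$,

$$|\Upsilon(b)|\le|X||Y|^{k-1}+L^{k-1}|X|^k,\tag{1}$$

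and the right side is integrable. The mean value theorem and dominated convergence show that $M$ is finite and has gradient $kE\Upsilon(b)$. Moreover, $M$ is strictly convex, because $Q$ is strictly convex and $P(X'v\ne0)>0$ for every $v\ne0$.

If $1\le s_m\to\infty$ and unit vectors $v_m$ converge to $v$, then

$$s_m^{-k}M(s_mv_m)=E\{Q(Y/s_m-X'v_m)-Q(Y/s_m)\}\longrightarrow EQ(-X'v)>0.$$

Here the integrand is dominated by $k$ times the right side of (1) with $L=1$. Hence the closed set $\{M\le0\}$, which contains $0$, is bounded. So $M$ attains its minimum, at a unique point by strict convexity. □

**The proof of Theorem 2** We begin with the scalar inequality.

**Lemma 1** *For all $a\ne0$ and all real $h$,*

$$|\psi(a-h)-\psi(a)+\dot\psi(a)h|\le12\,|a|^{k-2}|h|\min(1,|h/a|).$$

*Proof* Both sides are positively homogeneous of degree $k-1$ in $(a,h)$, so we may take $|a|=1$. If $|h|\le1/2$, Taylor's formula bounds the left side by $h^2/2$, since $|\ddot\psi(s)|\le(k-1)(2-k)2^{3-k}\le1$ for $|s|\ge1/2$. If $|h|>1/2$, the left side is at most $(1+|h|)+1+|h|\le6|h|$, while $\min(1,|h|)>1/2$. □

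For $r>0$, put

$$\rho(r)=12\,|X|^2|u|^{k-2}\min(1,r|X|/|u|).$$

By Assumption B and dominated convergence, $E\rho(r)\to0$ as $r\downarrow0$. Lemma 1 with $a=u$ and $h=X't$ gives

$$|\Upsilon(\widetilde\beta+t)-\Upsilon(\widetilde\beta)-\dot\psi(u)XX't|\le\rho(r)|t|\qquad\text{for all }|t|\le r.\tag{2}$$

(i) Taking expectations in (2) shows that $E\Upsilon$ has derivative $J$ at $\widetilde\beta$. Since $\dot\psi(u)>0$ almost surely and $E(XX')$ is nonsingular, the smallest eigenvalue $\lambda$ of $J$ is positive.

(ii) Let $G_n(t)$, $J_n$ and $\rho_n(r)$ be the sample averages of $\Upsilon(\widetilde\beta+t)$, $\dot\psi(u)XX'$ and $\rho(r)$. Then $G_n$ is the gradient of $t\mapsto S_n(\widetilde\beta+t)/(nk)$, and $G_n(0)=-U_n$. With probability one, all $u_i$ are nonzero, $\widehat\beta$ minimizes $S_n$ for large $n$, and, by the strong law,

$$U_n\to0,\qquad J_n\to J,\qquad \rho_n(r)\to E\rho(r)\quad\text{for every rational }r>0.$$

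Fix such an outcome. Given $0<\epsilon<\lambda/2$, choose a rational $r>0$ with $E\rho(r)<\epsilon$. For large $n$ we have $\rho_n(r)+|J_n-J|\le\epsilon$, so averaging (2) gives

$$|G_n(t)+U_n-Jt|\le\epsilon|t|\qquad\text{for all }|t|\le r.\tag{3}$$

Put $\widehat t=\widehat\beta-\widetilde\beta$, and let $t$ be the point on the segment from $0$ to $\widehat t$ with $|t|=\min(r,|\widehat t\,|)$. A convex function is nonincreasing along a segment that ends at its minimizer, so $t'G_n(t)\le0$. By (3),

$$\lambda|t|^2\le t'Jt\le t'G_n(t)+t'U_n+\epsilon|t|^2\le|t||U_n|+\tfrac{\lambda}{2}|t|^2.\tag{4}$$

Thus $\min(r,|\widehat t\,|)\le2|U_n|/\lambda$. The right side tends to zero, so for large $n$

$$|\widehat t\,|\le2|U_n|/\lambda<r.$$

In particular $\widehat t\to0$, and (3) applies at $\widehat t$. Since $G_n(\widehat t\,)=0$, it gives

$$|J\widehat t-U_n|\le2\epsilon|U_n|/\lambda$$

for large $n$. As $\epsilon$ is arbitrarily small, (ii) follows.

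(iii) The vectors $x_i\psi(u_i)$ are i.i.d. with mean zero and covariance $K$, so $\sqrt nU_n\xrightarrow{d}N(0,K)$. By (ii),

$$\sqrt n(\widehat\beta-\widetilde\beta)=J^{-1}\sqrt nU_n+o_P(1),$$

and Slutsky's lemma gives (iii). □

**The proof of Corollary 1** Assumptions A and C follow from (H1), (H2) and (H5), because $|u|\le(1+|\widetilde\beta|)|Z|$ and $2k\le2+k$. The conditional density gives $P(u=0)=0$. It remains to check that $E(|X|^2|u|^{k-2})<\infty$.

(a) For $s>0$, the variable

$$X_j\{\psi(u)-\psi(u-sX_j)\}/s$$

is nonnegative, since $\psi$ is increasing. It tends almost surely to $X_j^2\dot\psi(u)$ as $s\downarrow0$. Its expectation is a difference quotient of the $j$th component of $E\Upsilon$ at $\widetilde\beta$, and therefore has a finite limit. Fatou's lemma gives $E\{X_j^2\dot\psi(u)\}<\infty$. Now sum over $j$ and use $\dot\psi(u)\ge(k-1)\min(\tau,1-\tau)|u|^{k-2}$.

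(b) Conditioning on $X$ and using (H2), we get

$$E(|X|^2|u|^{k-2})=E\{|X|^2H(X,\widetilde\beta)\}\le cE(|X|^2+|X|^{2+k})<\infty.$$

If $f$ is bounded, splitting the integral at $|y-x'b|=1$ gives $H\le1+2(\sup f)/(k-1)$.

(c) Fix $x\ne0$, so that $m=x'b$ ranges over the real line. Averaging the lower bound in (H3) over $m\in[-L,L]$ gives

$$c_1\le\int\Big(\frac1{2L}\int_{-L}^{L}|y-m|^{k-2}\,\mathrm dm\Big)f(y|x)\,\mathrm dy\le\frac{L^{k-2}}{k-1},$$

because the inner integral is largest at $y=0$. Letting $L\to\infty$ forces $k=2$. Then $H\equiv1$, and (b) applies. □
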